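\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\LIFT}{\mathrm{LIFT}}
\newcommand{\MW}{\mathrm{MW}}

\begin{document}
\title[Random assignment problems via Bregman-regularized optimal transport]{Error estimate for random assignment problems\\ via Bregman-regularized optimal transport}
\author{Claude}
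\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex function $U$ defines both a Bregman regularizer and a random variable $U'(E)$, where $E$ is standard exponential. We study the assignment problem on a bipartite graph with independent costs of this form. The function may vary from edge to edge; we assume that $rU''(r)$ is non-decreasing and that $U''$ is positive and non-increasing. This covers Gumbel, Gaussian and exponential costs with arbitrary locations and scales. We prove a non-asymptotic estimate comparing the optimal value and the mean optimal plan with those of a deterministic regularized transport problem with exponentially distributed marginals. Relative to the largest local scale of the noise, the error per vertex is at most a constant times a power of the largest entry of the predicted plan. In particular, the mean of the Gumbel-perturbed assignment is close in total variation to the Sinkhorn plan whenever the latter has small entries, and the $\zeta(2)$ limit for exponential costs holds on all regular bipartite graphs of growing degree.
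\end{abstract}
\maketitle

\section{Introduction}
There are two common ways to smooth an \emph{optimal transport problem}. One adds a strictly convex regularizer. The other adds independent noise to the costs and averages the solution. This paper relates the two for uniform measures on finite sets.

Let $I$ and $J$ be disjoint sets of $n$ \emph{rows} and $n$ \emph{columns}. Put $\V:=I\cup J$ and fix a set of edges $G\subset I\times J$. The letters $i$, $j$, $v$ and $e=ij$ denote elements of $I$, $J$, $\V$ and $G$. For $u\in\R^{\V}$, we write $u_e:=u_i+u_j$. Let $\mathcal B(G)$ be the set of doubly stochastic matrices that vanish outside $G$. Given convex functions $U_e$, consider the regularized problem
\begin{equation}\label{reg}
\REG:=\min_{Q\in\mathcal B(G)}\sum_e U_e(Q_e).
\end{equation}
For $U_e(r)=c_er+\varepsilon U(r)$, this is the Bregman-regularized transport problem of Morikuni, Sakakibara and Takatsu~\cite{MST} with uniform marginals (see Subsection~\ref{ss:norm}).

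The same functions define a \emph{random assignment problem}. Let $E_e$, $Z$ and $Z'$ be independent exponential variables of mean one, and set
\begin{equation}\label{opt}
\xi_e:=U_e'(E_e),\qquad \OPT:=\min_{Q\in\mathcal B(G)}\sum_e\xi_eQ_e .
\end{equation}
We work under two assumptions, discussed in Subsection~\ref{ss:ass}.

\begin{assumption}\label{as:G}
The set $G$ is nonempty, and each of its edges belongs to a perfect matching of $G$.
\end{assumption}

\begin{assumption}\label{as:U}
Each $U_e$ belongs to $C([0,\infty))\cap C^2((0,\infty))$ and satisfies $U_e(0)=0$ and $U_e''>0$. On $(0,\infty)$, the function $rU_e''(r)$ is non-decreasing and $U_e''$ is non-increasing.
\end{assumption}

The minimizer in \eqref{opt} is then almost surely unique. It is a permutation matrix, which we denote by $M$.

The values \eqref{reg} and \eqref{opt} do not agree even asymptotically. For the complete graph and $U_e(r)=r^2/2$, the first is $1/2$ and the second tends to $\zeta(2)$. To correct \eqref{reg}, we split each vertex into a continuum of copies whose masses are exponentially distributed.

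\begin{definition}\label{def:lift}
A \emph{lifted plan} is a family of measurable functions $\pi_e:(0,\infty)^2\to[0,\infty)$ such that
\[
\sum_j\E\,\pi_{ij}(z,Z')=z\quad\text{for each }i,\qquad \sum_i\E\,\pi_{ij}(Z,z)=z\quad\text{for each }j
\]
for almost every $z>0$. The \emph{lifted problem} is
\begin{equation}\label{lift}
\LIFT:=\min_{\pi}\sum_e\E\,U_e(\pi_e(Z,Z')),
\end{equation}
where $\pi$ runs over the lifted plans.
\end{definition}

This is a deterministic convex problem of the same form as \eqref{reg}, posed on $I\times(0,\infty)$ and $J\times(0,\infty)$. We show in Subsection~\ref{ss:def} that it has a unique minimizer.

\begin{definition}\label{def:P}
For the minimizer $\pi$ of \eqref{lift}, define $P\in\mathcal B(G)$ by $P_e:=\E\,\pi_e(Z,Z')$, and put
\[
\rho:=\max_eP_e,\qquad \theta_e:=P_eU_e''(P_e),\qquad \theta:=\max_e\theta_e .
\]
\end{definition}

The number $\theta_e$ is the scale of $\xi_e$ near the part of its lower tail that has probability about $P_e$. We can now state the main theorem.

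\begin{theorem}\label{main}
There are absolute constants $A,\kappa>0$ such that, under Assumptions~\ref{as:G} and~\ref{as:U},
\[
\E\,|\OPT-\LIFT|\le A\rho^{\kappa}\,n\theta
\qquad\text{and}\qquad
\sum_e\theta_e\,|\E M_e-P_e|\le A\rho^{\kappa}\,n\theta .
\]
\end{theorem}

We first recall earlier work. Weed~\cite{Weed} proves an exponential error estimate for entropic regularization. Morikuni et al.~\cite{MST} extend it to Bregman divergences for which $rU''(r)$ is non-decreasing and $U'(0)=-\infty$, and obtain faster decay. Smoothing by noise is studied by Berthet et al.~\cite{Ber}; it corresponds to a regularizer that is only defined implicitly. Mena et al.~\cite{Mena} use Gumbel-perturbed assignments together with Sinkhorn's algorithm. Separable regularizers are known to arise when one optimizes over the \emph{dependence} between random costs, as in Meilijson and N\'adas~\cite{MN} and Natarajan et al.~\cite{NST}. For independent costs this gives a one-sided bound.

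For independent, identically distributed costs, M\'ezard and Parisi~\cite{MP} predicted the limit of \eqref{opt}. Aldous~\cite{Ald} proves the $\zeta(2)$ limit, and W\"astlund~\cite{Was} and Larsson~\cite{Lar} treat power laws. Recent work gives a central limit theorem~\cite{Mor} and the free energy~\cite{Shk}. Beyond this homogeneous setting, the sharp constant is known for exponential costs whose rates form a matrix of rank one~\cite{BCR} and for sufficiently dense random graphs~\cite{FJ}. Matchings that need not be perfect have been studied on sparse random graphs by local methods~\cite{GNS}. The inequality of Dyer, Frieze and McDiarmid~\cite{DFM}, which extends a bound of Karp~\cite{Karp}, needs no symmetry but does not give the sharp constant.

Theorem~\ref{main} gives the sharp constant whenever $\rho$ is small. It needs no symmetry, no expansion of $G$, no convergence of the data and no relation between $\rho$ and $n$. To our knowledge, no formula of this generality was available. It also gives a probabilistic meaning to the examples of \cite{MST}: each of them, once lifted, computes an unregularized problem with noisy costs. Section~\ref{s:ex} derives three consequences.
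\begin{itemize}
\item For every cost matrix whose Sinkhorn plan has small entries, that plan is close in total variation to the mean of the Gumbel-perturbed assignment.
\item The $\zeta(2)$ limit holds for exponential costs with any doubly stochastic matrix of small rates, and hence on all $d$-regular bipartite graphs as $d\to\infty$.
\item On the same graphs, the optimal value for standard Gaussian costs is determined up to $o(n/\sqrt{\log d})$.
\end{itemize}

Section~\ref{s:pre} discusses the assumptions and the lifted problem. Theorem~\ref{main} is proved in Section~\ref{s:proof}. Section~\ref{s:norm} treats normalizations and gives two ways to bound $\rho$. Examples follow in Section~\ref{s:ex}, and Section~\ref{s:end} lists the limitations of the result. All lemmas are proved in the appendices.

\section{Preliminaries}\label{s:pre}
Assumptions~\ref{as:G} and~\ref{as:U} are in force throughout. The letters $A$ and $\kappa$ denote positive absolute constants that may change from line to line.

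\subsection{On Assumptions~\ref{as:G} and~\ref{as:U}}\label{ss:ass}
If $G$ has a perfect matching, deleting the edges that belong to none changes neither \eqref{reg} nor \eqref{opt}. So Assumption~\ref{as:G} is harmless.

Let $U$ be as in Assumption~\ref{as:U}. Let $\Lambda$ be the inverse function of $U'$, extended by zero to the left of the range of $U'$, and put $U^*(t):=\sup_{r\ge0}(rt-U(r))$. Then
\[
\PP(\xi_e>t)=\exp(-\Lambda_e(t)).
\]
Thus $\Lambda_e$ is the cumulative hazard function of $\xi_e$. The monotonicity of $rU''(r)$, which is the main hypothesis of \cite{MST}, says that $\Lambda$ is log-concave. The monotonicity of $U''$ says that $\Lambda$ is convex.

\begin{lemma}\label{l:U}
Let $p>0$, $\beta:=U'(p)$ and $\vartheta:=pU''(p)$. Then $\Lambda$ is finite and convex, $U^*(t)=\int_{-\infty}^t\Lambda$, and the following hold for $t\in\R$.
\begin{enumerate}
\item[(a)] $\vartheta\log s\le U'(sp)-\beta\le\vartheta(s-1)$ for $s>0$, and $p(1+t/\vartheta)\le\Lambda(\beta+t)\le p\,\ee^{t/\vartheta}$.
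\item[(b)] $U^*(\beta+t)\le p\vartheta\,\ee^{t/\vartheta}$. In particular, $p\beta-U(p)=U^*(\beta)\le p\vartheta$.
\item[(c)] $pt\le U(p)+\vartheta\Lambda(t)$.
\item[(d)] $|\Lambda(t+s\vartheta)-\Lambda(t)|\le2|s|(\Lambda(t)+p)$ for $|s|\le1$.
\end{enumerate}
\end{lemma}

Since $\PP(\xi_e\le t)\le\Lambda_e(t)$, we also have
\begin{equation}\label{put}
\E(t-\xi_e)_+\le U_e^*(t).
\end{equation}

\subsection{On Definitions~\ref{def:lift} and~\ref{def:P}}\label{ss:def}
For a family $X=(X_v)$ of functions on $(0,\infty)$, we abbreviate $X_e:=X_i(Z)+X_j(Z')$. Inside expectations, $\pi_e$ means $\pi_e(Z,Z')$. If $\E[Z|X_v(Z)|]<\infty$ for all $v$, define the dual functional
\[
\mathcal D(X):=\sum_v\E[ZX_v(Z)]-\sum_e\E\,U_e^*(X_e).
\]
Its critical points solve, for all $z>0$,
\begin{equation}\label{EL}
\sum_j\E\,\Lambda_{ij}(X_i(z)+X_j(Z))=z\quad(i\in I),\qquad
\sum_i\E\,\Lambda_{ij}(X_i(Z)+X_j(z))=z\quad(j\in J).
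\end{equation}
In the homogeneous case, this is the M\'ezard--Parisi equation written for quantile functions.

\begin{lemma}\label{l:dual}
The system \eqref{EL} has a solution with $\mathcal D(X)$ finite. For any such solution, each $X_v$ is concave and increases to infinity,
\[
\pi_{ij}(z,z')=\Lambda_{ij}(X_i(z)+X_j(z'))
\]
is the unique minimizer of \eqref{lift} up to null sets, and $\LIFT=\mathcal D(X)$. In particular, $P_e>0$ for all $e$.
\end{lemma}

We fix such $X$ and $\pi$. Jensen's inequality and the monotonicity of $\pi_e$ in both variables give
\begin{equation}\label{basic}
\sum_eU_e(P_e)\le\LIFT,\qquad \pi_e(z,z')\le\ee^{z+z'}P_e .
\end{equation}

\begin{lemma}\label{l:tail}
For $z_0\ge2$,
\[
\sum_e\E(\pi_e-\ee^{2z_0}P_e)_++\frac1\theta\sum_v\E\bigl[Z(X_v(Z)-X_v(z_0))_+\bigr]\le Anz_0\ee^{-z_0}.
\]
\end{lemma}

\subsection{A first comparison}
Call $u\in\R^\V$ \emph{feasible} if $u_e\le\xi_e$ for all $e$. By linear programming duality, $\OPT$ is the maximum of $\sum_vu_v$ over feasible $u$. The next lemma is an exponential form of the conditioning argument of \cite{Karp,DFM}; compare also the gamma laws for stopping sets in \cite{Zuy}.

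\begin{lemma}\label{l:stop}
Fix an affine subspace $\mathcal A\subset\R^\V$ of dimension at most $d$ and an affine function $\ell$. If $\ell$ attains its maximum on the feasible points of $\mathcal A$, let $u$ be the maximizer of least Euclidean norm and put $h:=\sum_e\Lambda_e(u_e)$. Then
\[
\E[\ee^{sh};\ u\text{ exists}]\le(1-s)^{-d}\qquad\text{for }0<s<1.
\]
\end{lemma}

From now on, $u$ and $h$ refer to $\mathcal A=\R^\V$ and $\ell(u)=\sum_vu_v$. Jensen's inequality and the limit $s\downarrow0$ give $\E h\le2n$. This already compares \eqref{opt} with the unlifted problem.

\begin{proposition}\label{p:first}
Let $Q$ be the minimizer of \eqref{reg}. Then
\[
\REG\le\sum_eU_e(\E M_e)\le\E\,\OPT\le\REG+2n\max_{Q_e>0}Q_eU_e''(Q_e).
\]
\end{proposition}
\begin{proof}
The first inequality holds because $\E M\in\mathcal B(G)$. By \eqref{put}, $\E[\xi_eM_e]\ge t\,\E M_e-U_e^*(t)$ for every $t$, which gives the second; this is the argument of \cite{MN}. For the third, write $\OPT=\sum_eQ_eu_e$ and use Lemma~\ref{l:U}(c) and $\E h\le2n$.
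\end{proof}

\section{Proof of Theorem~\ref{main}}\label{s:proof}
Dividing all $U_e$ by $\theta$, we may assume that $\theta=1$. Put
\[
\beta_e:=U_e'(P_e),\qquad L:=\log(1/\rho),\qquad z_0:=2+L/40,\qquad B:=\ee^{2z_0}=\ee^4\rho^{-1/20},
\]
and $\|g\|:=\sum_eP_e|g_e|$ for $g\in\R^G$. The bound in Lemma~\ref{l:tail} is then at most $An\rho^{1/50}$. Note also that $n\ge1/\rho$.

We need two more lemmas. The first treats bounded weights and matchings that need not be perfect. For $w\in[0,\infty)^G$, let $\MW(w)$ be the largest weight of a matching.

\begin{lemma}\label{l:core}
Let $T>0$ and $B'\ge1$. Let $w_e\in[0,T]$ be independent, with $\PP(w_e\le t)=\exp(-N_e(t))$ for $t\ge0$ and $N_e(0)\le B'P_e$. Put $\overline N_e(t):=\int_t^\infty N_e$ and
\[
\Psi(f):=\sum_v\E[Zf_v(Z)]+\sum_e\E\,\overline N_e(f_e)
\]
for measurable $f_v:(0,\infty)\to[0,T]$, where $f_e=f_i(Z)+f_j(Z')$. Then
\[
\bigl|\E\,\MW(w)-\inf_f\Psi(f)\bigr|\le AnTB'\rho^{1/8}.
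\]
\end{lemma}

Without expansion, there is no direct way to complete an almost perfect matching cheaply. We shall show instead that, outside a few vertices, the dual solution $u$ is close to an affine space of small dimension. The second lemma controls such a space uniformly. For $b\in\R^\V$, write $b-\beta$ for $(b_e-\beta_e)_e$, and define
\begin{equation}\label{wb}
w_e^{b,T}:=\min\{T,(b_e-\xi_e)_+\}\,\mathbf 1\{E_e\le BP_e\},\qquad \mu_T(b):=\E\,\MW(w^{b,T}).
\end{equation}

\begin{lemma}\label{l:unif}
Fix an affine subspace $\mathcal A\subset\R^\V$ of dimension at most $d\in\mathbb N$.
\begin{enumerate}
\item[(a)] Let $R\ge t>0$. The probability that some feasible $b\in\mathcal A$ satisfies $\|b-\beta\|\le R$ and $\|(b-\beta)_+\|>2t$ is at most $(10R/t)^d\ee^{-t/2}$.
\item[(b)] For $T\ge1$,
\[
\E\sup_{b\in\mathcal A}\bigl|\MW(w^{b,T})-\mu_T(b)\bigr|\le2\rho n+AT\sqrt{nd\log\bigl(\ee+BTn/(\rho d)\bigr)}.
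\]
\end{enumerate}
\end{lemma}

\subsection{The lower bound}
Let $0\le t\le1$, and let $s_e$ be deterministic numbers with $|s_e|\le t\theta_e$. Write $\OPT_s$ for the optimal value with costs $\xi_e+s_e$. We prove that
\begin{equation}\label{lower}
\E\,\OPT_s\ge\LIFT+\sum_es_eP_e-4t^2n-An\rho^{1/50}.
\end{equation}

Put $b_v:=X_v(z_0)$, $T:=2B$ and $w_e:=\min\{T,(b_e-s_e-\xi_e)_+\}$. Every perfect matching has total $b$-cost $\sum_vb_v$, so
\begin{equation}\label{relax}
\OPT_s\ge\sum_vb_v-\MW(w)-\sum_e(b_e-s_e-\xi_e-T)_+ .
\end{equation}
By \eqref{basic}, $\Lambda_e(b_e)\le BP_e$. Lemma~\ref{l:U}(a) and (d) then give
\[
b_e-s_e\le\beta_e+B,\qquad\Lambda_e(b_e-s_e)\le5BP_e .
\]
By \eqref{put} and Lemma~\ref{l:U}(b), the last sum in \eqref{relax} has expectation at most $n\ee^{-B}$.

Lemma~\ref{l:core} applies to $w$ with $B'=5B$ and $N_e(x)=\Lambda_e(b_e-s_e-x)$ for $x<T$. Its error is at most $An\rho^{1/40}$. Take $f_v:=\min\{T,(b_v-X_v)_+\}$. Either $f_e\ge T$ or $b_e-f_e\le X_e$, and in both cases $\overline N_e(f_e)\le U_e^*(X_e-s_e)$. Moreover, $f_v\le b_v-X_v+(X_v-b_v)_+$. With Lemma~\ref{l:tail}, we obtain
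\[
\E\,\OPT_s\ge\sum_v\E[ZX_v(Z)]-\sum_e\E\,U_e^*(X_e-s_e)-An\rho^{1/50}.
\]
Finally, Lemma~\ref{l:U}(d) gives
\[
U_e^*(X_e)-U_e^*(X_e-s_e)\ge s_e\pi_e-2t^2(\pi_e+P_e).
\]
Since $\mathcal D(X)=\LIFT$, this proves \eqref{lower}.

\subsection{The upper bound}
We prove that
\begin{equation}\label{upper}
\E(\OPT-\LIFT)_+\le An\rho^\kappa .
\end{equation}
By $\OPT=\sum_eP_eu_e$, Lemma~\ref{l:U}(c) and \eqref{basic}, we have $\OPT-\LIFT\le h$. As $\E h\le2n$, we may assume that $\rho$ is smaller than a suitable absolute constant.

\smallskip\noindent\emph{Step 1: an a priori bound.}
Lemma~\ref{l:stop} gives $\E\ee^{h/2}\le4^n$, and hence
\[
\E[h;\,h>5n]\le10\,\ee^{-2n}\,\E\ee^{h/2}\le10\le10\rho n .
\]
It therefore suffices to work on the event $\Omega:=\{\OPT\ge\LIFT,\ h\le5n\}$. Put $g:=u-\beta\in\R^G$. Lemma~\ref{l:U}(a) gives $\|g_+\|\le h$. On $\Omega$, Lemma~\ref{l:U}(b) and \eqref{basic} give $\sum_eP_eg_e\ge-n$. Consequently,
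\begin{equation}\label{L1}
\|g\|\le11n\qquad\text{on }\Omega .
\end{equation}

\smallskip\noindent\emph{Step 2: the choice of a scale.}
Put
\[
\Gamma(K):=\sum_{|g_e|>K}P_e|g_e|,\qquad\lambda:=\rho^{-1/200},\qquad\epsilon:=\lambda^{-1/4}.
\]
Let $\mathcal K$ be the set of numbers $160^k\lambda$, $k=0,1,\dots$, that do not exceed $\lambda^2$. On $\Omega$, we can choose $K\in\mathcal K$, depending only on the costs, so that
\begin{equation}\label{scale}
K\sum_{|g_e|>K}P_e\le\frac{\Gamma(8K)}{80}+An\rho^\kappa .
\end{equation}
Indeed, the left side is at most $\Gamma(K)-\Gamma(160K)+\Gamma(160K)/160$. If $\Gamma(160K)\ge\frac{399}{400}\Gamma(K)$ for some $K\in\mathcal K$, this is at most $(\frac1{399}+\frac1{160})\Gamma(160K)\le\Gamma(8K)/80$. Otherwise $\Gamma$ decays geometrically along $\mathcal K$, and the largest $K\in\mathcal K$ satisfies $\Gamma(K)\le An\rho^\kappa$.

\smallskip\noindent\emph{Step 3: an approximation of small dimension.}
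We use correlated sampling, in the spirit of \cite{KT}. Attach a new independent standard exponential variable $E'_v$ to each vertex. Let $\phi(i)$ be the column that minimizes $E'_j/P_{ij}$, and define $\phi(j)$ symmetrically. Let $e(v)$ be the edge joining $v$ to $\phi(v)$. Then $\PP(e(v)=e)=P_e$ for every edge $e$ at $v$.

The minimum defining $\phi(v)$ is standard exponential, and if it is at most $L$, then $E'_{\phi(v)}\le\rho L$. So $S:=\phi(\V)$ satisfies $\E|S|\le2n\rho(L+1)$. Define
\[
\mathcal A:=\bigl\{(\beta_{e(v)}-x_{\phi(v)})_{v\in\V}\bigm|x\in\R^S\bigr\}.
\]
This affine space has dimension $|S|$, is independent of the costs, and is invariant under adding a constant to all coordinates. Put
\[
F:=\{v\mid|g_{e(v)}|>K\},\qquad
\bar b_v:=\beta_{e(v)}-u_{\phi(v)}+K,\qquad
b_v:=\begin{cases}\bar b_v&(v\notin F),\\u_v+K&(v\in F).\end{cases}
\]
Then $\bar b\in\mathcal A$. Since $\bar b_v-u_v=K-g_{e(v)}$, we have $0\le b_v-u_v\le2K$ for all $v$. Hence $g'_e:=b_e-4K-\beta_e$ satisfies
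\begin{equation}\label{gprime}
g_e-4K\le g'_e\le g_e .
\end{equation}
We also have, on $\Omega$,
\begin{equation}\label{EF}
\E\bigl[|F|\bigm|\xi\bigr]=2\sum_{|g_e|>K}P_e\le22n\epsilon^4 .
\end{equation}

Let $\Omega'\subset\Omega$ be the event on which
\[
|S|\le n\sqrt\rho,\qquad|F|\le n\epsilon^2,\qquad\|g'_+\|\le2\epsilon n .
\]
We claim that $\PP(\Omega\setminus\Omega')\le A\epsilon$. Markov's inequality handles the first two conditions. For the third, observe that $(b_v-2K)_v$ is feasible and lies in $\mathcal A+\R^F$, and that $\|g'\|\le n/\rho$ by \eqref{L1} and \eqref{gprime}. Condition on $\phi$, and apply Lemma~\ref{l:unif}(a) with $R=n/\rho$ and $t=\epsilon n$ to each space $\mathcal A+\R^{F'}$ with $|F'|\le n\epsilon^2$. These spaces have dimension at most $2n\epsilon^2$, and there are at most $\exp(An\epsilon^2L)$ of them. The union bound is $\exp(An\epsilon^2L-\epsilon n/2)$, which is at most $\epsilon$ because $\rho$ is small and $n\ge1/\rho$. This proves the claim.

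\smallskip\noindent\emph{Step 4: reduction to an expectation.}
Put $T:=5K$. The vector $b-u$ is nonnegative and $b_e-u_e\ge w_e^{b,T}$. Therefore $\MW(w^{b,T})\le\sum_vb_v-\OPT$. Replacing $b$ by $\bar b$ alters only edges at $F$, so it changes $\MW(w^{b,T})$ and $\mu_T(b)$ by at most $T|F|$ each. Thus
\begin{equation}\label{red}
\OPT\le\sum_vb_v-\mu_T(b)+10K|F|+\Delta,
\end{equation}
where the deterministic function $\mu_T$ is evaluated at the random point $b$, and
\[
\Delta:=\sum_{K'\in\mathcal K}\ \sup_{a\in\mathcal A}\bigl|\MW(w^{a,5K'})-\mu_{5K'}(a)\bigr|.
\]
Lemma~\ref{l:unif}(b), applied conditionally on $\phi$ with $d=\lceil n\sqrt\rho\rceil$, gives $\E[\Delta;\Omega']\le An\rho^{1/5}$.

\smallskip\noindent\emph{Step 5: comparison with the lifted plan.}
In this step, fix an outcome in $\Omega'$, so that $b$, $K$ and $g$ are constants. Lemma~\ref{l:core} applies to the law of the weights \eqref{wb}, with $N_e(x)=\min\{\Lambda_e(b_e-x),BP_e\}$ for $x<T$. Since $\pi$ is a lifted plan, it gives
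\begin{equation}\label{sup}
\sum_vb_v-\mu_T(b)\le\sup_f\sum_e\E\bigl[\pi_e(b_e-f_e)-\overline N_e(f_e)\bigr]+An\rho^{1/100}.
\end{equation}
By the layer-cake formula,
\[
\overline N_e(x)=\int_0^{BP_e}\bigl(\min\{T,b_e-U_e'(r)\}-x\bigr)_+\,dr .
\]
Restrict this integral to $r\le\pi_e$ and drop the positive part. Since $f_e\ge0$, and $U_e'(r)\ge\beta_e$ for $r\ge BP_e$, we find
\begin{align*}
\pi_e(b_e-f_e)-\overline N_e(f_e)
&\le U_e(\pi_e)+(\pi_e-BP_e)_+(b_e-\beta_e)+\int_0^{\pi_e}(b_e-U_e'(r)-T)_+\,dr\\
&\le U_e(\pi_e)+4K(\pi_e-BP_e)_++2\pi_e(g'_e)_++U_e^*(\beta_e-K).
\end{align*}
We use this bound when $g_e\ge-8K$. When $g_e<-8K$, the summand in \eqref{sup} is at most
\[
P_eb_e\le U_e(P_e)+P_e(1+g_e+4K)\le\E\,U_e(\pi_e)-\tfrac14P_e|g_e|,
\]
by Lemma~\ref{l:U}(b), \eqref{gprime} and Jensen's inequality. By \eqref{gprime}, the edges with $g_e>8K$ contribute at most $2\|g'_+\|\le4\epsilon n$ to $\Gamma(8K)$. We now sum over $e$ and use Lemma~\ref{l:tail}, the bound $U_e^*(\beta_e-K)\le P_e\ee^{-K}$, and $\lambda\le K\le\rho^{-1/100}$. The result is
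\begin{equation}\label{det}
\sum_vb_v-\mu_T(b)\le\LIFT-\tfrac14\Gamma(8K)+A\epsilon n\qquad\text{on }\Omega'.
\end{equation}

\smallskip\noindent\emph{Step 6: averaging.}
On all of $\Omega$, we have $\OPT-\LIFT+\frac14\Gamma(8K)\le8n$. Together with \eqref{red} and \eqref{det}, this gives, on $\Omega$,
\[
\OPT-\LIFT\le10K|F|-\tfrac14\Gamma(8K)+\Delta\mathbf 1_{\Omega'}+8n\mathbf 1_{\Omega\setminus\Omega'}+A\epsilon n .
\]
The event $\Omega$ depends only on the costs. By \eqref{scale} and \eqref{EF}, the conditional expectation of $10K|F|-\frac14\Gamma(8K)$ given the costs is at most $An\rho^\kappa$. Integrating over $\Omega$ proves \eqref{upper}.

\subsection{Conclusion of the proof}
The first assertion follows from \eqref{upper}, from \eqref{lower} with $t=0$, and from $|x|=2x_+-x$. For the second, take $s_e:=t\theta_e\operatorname{sign}(P_e-\E M_e)$. Since $\OPT_s\le\OPT+\sum_es_eM_e$, the bounds \eqref{lower} and \eqref{upper} give
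\[
t\sum_e\theta_e|P_e-\E M_e|\le4t^2n+An\rho^\kappa .
\]
Choosing $t=\rho^{\kappa/2}$ completes the proof. \qed

\section{Normalization and scaling}\label{s:norm}
\subsection{Normalization}\label{ss:norm}
In \cite{MST}, a plan $\Pi$ has total mass one, and the objective is $\langle C,\Pi\rangle+\varepsilon D_W(\Pi,x\otimes y)$. Here $D_W$ is the Bregman divergence of a convex function $W$, and we may assume $W(0)=0$. Let $x$ and $y$ be uniform on $n$ points, and put $Q=n\Pi$. Up to an additive constant, the objective is $n^{-1}\sum_eU_e(Q_e)$ with
\[
U_e(r)=c_er+\varepsilon nW(r/n),\qquad\text{so that}\qquad\xi_e=c_e+\varepsilon W'(E_e/n).
\]
That problem depends only on the values of $W$ on $[0,1/n]$.

The admissible examples of \cite{MST} are built from the Shannon entropy, the Fermi--Dirac entropy, the incomplete gamma function and the complementary error function. For each of them, $rW''(r)$ is non-decreasing and $W''$ is non-increasing on $(0,1/3]$. If we continue $rW''(r)$ as a constant for $r>1/3$, Assumption~\ref{as:U} holds, and the regularized problem is unchanged for $n\ge3$.

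\subsection{Scaling by a doubly stochastic matrix}
For a single function $U$ satisfying Assumption~\ref{as:U}, let $\mathfrak b(U)$ be the value \eqref{lift} for $n=1$:
\[
\mathfrak b(U):=\min\bigl\{\E\,U(\pi(Z,Z'))\bigm|\pi\ge0,\ \E\,\pi(z,Z)=\E\,\pi(Z,z)=z\text{ for almost every }z\bigr\}.
\]

\begin{proposition}\label{p:scale}
Let $Q$ be a doubly stochastic matrix with support $G$, and let $\xi_e=U'(E_e/Q_e)$. Then
\[
\E\Bigl|\frac{\OPT}n-\mathfrak b(U)\Bigr|\le AU''(1)(\max_eQ_e)^\kappa,\qquad\frac1n\sum_e|\E M_e-Q_e|\le A(\max_eQ_e)^\kappa .
\]
\end{proposition}
\begin{proof}
Assumption~\ref{as:G} follows from Birkhoff's theorem. Take $U_e(r)=Q_eU(r/Q_e)$, so that $\Lambda_e=Q_e\Lambda$. Solve \eqref{EL} for $n=1$, and use its row function for all rows and its column function for all columns. This solves \eqref{EL} for $G$. Hence $P=Q$, $\LIFT=n\mathfrak b(U)$ and $\theta_e=U''(1)$, and Theorem~\ref{main} applies.
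\end{proof}

\subsection{Costs with many similar columns}
One can often bound $\rho$ without solving the lifted problem.

\begin{proposition}\label{p:twin}
Let $G=I\times J$ and $U_e(r)=c_er+U(r)$. Suppose that for each column $j$ there are $m$ columns $k$ with
\[
\max_i|c_{ij}-c_{ik}|\le\delta:=\frac{U''(1/m)}{8m}.
\]
Then $\rho\le3/m$ and $\theta\le3U''(1/m)/m$.
\end{proposition}
\begin{proof}
For such $j$ and $k$, the column equations in \eqref{EL} give $|X_j-X_k|\le\delta$. Lemma~\ref{l:U}(d) with $p=1/m$ and $s=-1/4$ then gives $\pi_{ik}\ge\pi_{ij}/2-1/(2m)$. Taking expectations and summing over $k$, we get $1\ge mP_{ij}/2-1/2$. The bound on $\theta$ follows from Assumption~\ref{as:U}.
\end{proof}

For example, let the columns form a regular grid in a fixed cube, let the cost be a fixed Lipschitz function, and fix $\varepsilon$. For the four families in Subsection~\ref{ss:norm}, $\delta$ is at least of order $1/\log n$. One may therefore take $m=n^{1-o(1)}$.

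\section{Examples and comparison}\label{s:ex}
Below, $\gamma$ is Euler's constant, so that $\E[Z\log Z]=1-\gamma$.

\subsection{Model case}
Let $U_e(r)=c_er+\varepsilon(r\log r-r)$. Then $\xi_e=c_e+\varepsilon\log E_e$, and $-\log E_e$ is a standard Gumbel variable. The minimizer of \eqref{reg} is the Sinkhorn plan $Q_e=\exp((a_e-c_e)/\varepsilon)$ for some $a\in\R^\V$. The functions $X_v(z)=a_v+\varepsilon\log z$ solve \eqref{EL}. Hence $\pi_e(z,z')=Q_ezz'$, $P=Q$ and $\theta_e=\varepsilon$, and Theorem~\ref{main} reads as follows.

\begin{corollary}
Let $(c_e)$ be any costs and let $\varepsilon>0$. Let $Q$ be the doubly stochastic Sinkhorn plan and $\rho=\max_eQ_e$. The assignment problem with costs $c_e+\varepsilon\log E_e$ satisfies
\[
\frac1n\sum_e|\E M_e-Q_e|\le A\rho^\kappa,\qquad
\E\Bigl|\OPT-\sum_eQ_e(c_e+\varepsilon\log Q_e)-(1-2\gamma)\varepsilon n\Bigr|\le A\rho^\kappa\varepsilon n .
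\]
\end{corollary}

Here $\LIFT-\REG=2(1-\gamma)n\theta$. So the error in Proposition~\ref{p:first} has the right order, and the lifting removes its leading term.

\subsection{Quadratic function}
Let $U(r)=r^2/2$ and $X(z)=\log(\ee^z-1)$. Then $X(Z)$ is a logistic variable, which is symmetric and has variance $2\zeta(2)$. Since $\E(x+X(Z))_+=\log(1+\ee^x)$, the function $X$ solves \eqref{EL} for $n=1$. Therefore
\[
\mathfrak b(U)=\tfrac12\E(X(Z)+X(Z'))_+^2=\zeta(2),
\]
and Proposition~\ref{p:scale} yields the following.

\begin{corollary}
If the costs are independent exponential variables whose rates form a doubly stochastic matrix $Q$, then
\[
\E\,|\OPT/n-\zeta(2)|\le A(\max_eQ_e)^\kappa .
\]
In particular, for standard exponential costs on any $d$-regular bipartite graph,
\[
\E\,|d\cdot\OPT/n-\zeta(2)|\le Ad^{-\kappa}.
\]
\end{corollary}

For $d=n$ this contains the limit of \cite{Ald}. For $d=1$ we have $\E\,\OPT=n$ and $\LIFT=\zeta(2)n$. Thus, for the error in Theorem~\ref{main} to be $o(n\theta)$, it is not enough that $n$ be large.

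\subsection{Slowly varying scale and the error function}
Suppose that $rU''(r)$ is slowly varying at zero, that is, $sU''(sr)/U''(r)\to1$ as $r\downarrow0$ for each $s>0$. This holds for the four families in Subsection~\ref{ss:norm}.

\begin{corollary}\label{c:slow}
Let $U$ satisfy Assumption~\ref{as:U} and this condition. For the costs $U'(E_e)$, uniformly over all $d$-regular bipartite graphs,
\[
\frac{\E\,\OPT}n=U'(1/d)+(1-2\gamma+o(1))\frac{U''(1/d)}d\qquad\text{as }d\to\infty .
\]
\end{corollary}
\begin{proof}
Put $\vartheta:=U''(1/d)/d$ and $U_d(r):=(d\cdot U(r/d)-rU'(1/d))/\vartheta$. Then $U_d''(1)=1$, and by Proposition~\ref{p:scale} it suffices to show that $\mathfrak b(U_d)\to1-2\gamma$. Lemma~\ref{l:U}(a) gives
\[
r\log r-r\le U_d(r)\le r^2/2-r ,
\]
so $\mathfrak b(U_d)\ge1-2\gamma$ by the model case. By slow variation and dominated convergence, $U_d(r)\to r\log r-r$. Testing with $\pi(z,z')=zz'$ and using dominated convergence again gives the matching upper bound.
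\end{proof}

Consider the standard normal law, with distribution function $\Phi$. Its hazard rate $\eta=\Phi'/(1-\Phi)$ satisfies $0<\eta'<1$ by \cite{Sam}, and $(\log\eta)'(t)=\eta(t)-t$. Hence $\eta$ is increasing and log-concave, and its primitive $\Lambda$ is convex and log-concave. So $U'(r)=\Phi^{-1}(1-\ee^{-r})$ satisfies Assumption~\ref{as:U}, with $rU''(r)\sim(2\log(1/r))^{-1/2}$ as $r\downarrow0$. By symmetry, the largest weight of a perfect matching with independent standard Gaussian weights on a $d$-regular bipartite graph has expectation
\[
n\left(\Phi^{-1}(\ee^{-1/d})+\frac{2\gamma-1+o(1)}{\sqrt{2\log d}}\right)\qquad\text{as }d\to\infty.
\]
For the complete graph, the leading term $n\sqrt{2\log n}$ is found in \cite{MS,LT}.

\section{Concluding remarks}\label{s:end}
Under Assumptions~\ref{as:G} and~\ref{as:U}, an assignment problem with independent costs is described by a convex regularized transport problem, provided that the predicted plan $P$ has small entries. For the Kullback--Leibler divergence, the lifting leaves the plan unchanged and shifts the value by an explicit constant.

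The result has several limitations. The exponent $\kappa$ given by our proof is very small. The error is measured by the largest scale $\theta$, so it says little about edges with $\theta_e$ much smaller than $\rho^\kappa\theta$. Assumption~\ref{as:U} excludes costs that are bounded above and costs with tails heavier than exponential. Finally, we have treated only uniform marginals.

\appendix

\section{Proof of Lemma~\ref{l:U}}
We have $\vartheta/r\le U''(r)\le\vartheta/p$ for $r\ge p$, and the reverse inequalities for $r\le p$. Integration gives the first part of (a). In particular, $U'$ is concave and increases to infinity, so $\Lambda$ is finite and convex. Inverting the first part of (a) gives the second. Next,
\[
U^*(t)=\int_0^\infty(t-U'(r))_+\,dr=\int_{-\infty}^t\Lambda ,
\]
and (b) follows by integrating (a). By (a) and (b),
\[
pt\le p\beta-p\vartheta+\vartheta\Lambda(t)\le U(p)+\vartheta\Lambda(t),
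\]
which is (c). Wherever $\Lambda>0$, we have $\vartheta\Lambda'=pU''(p)/U''(\Lambda)\le\max\{p,\Lambda\}$. Thus $\log(\Lambda+p)$ is $\vartheta^{-1}$-Lipschitz. Since $\ee^{|s|}-1\le2|s|$ for $|s|\le1$, this gives (d). \qed

\section{Proof of Lemma~\ref{l:dual}}
By Assumption~\ref{as:G}, some $Q\in\mathcal B(G)$ is positive on $G$. With $r_e:=Q_eZZ'$, we have
\[
\mathcal D(X)=\sum_e\E[r_eX_e-U_e^*(X_e)],
\]
and Young's inequality gives
\[
r_eX_e-U_e^*(X_e)\le\max\{U_e(r_e/2),U_e(3r_e/2)\}-\tfrac12r_e|X_e| .
\]
The maximum is integrable, because $U_e$ grows at most quadratically. Hence $\E[ZZ'|X_e|]$ is bounded along a maximizing sequence for $\mathcal D$.

Put $\bar X_v:=\E[ZX_v(Z)]$. By Jensen's inequality, $X_i+\bar X_j$ and $\bar X_i+X_j$ are bounded in $L^1(z\ee^{-z}dz)$ for every edge. On each connected component, we may add a constant to the rows and subtract it from the columns so that one $\bar X_v$ vanishes. Then every $X_v$ is bounded in this space. By Koml\'os' theorem~\cite{Kom}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Concavity and Fatou's lemma show that such a limit $X$ maximizes $\mathcal D$.

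Define $H_i(x):=\sum_j\E\,U_{ij}^*(x+X_j(Z))$, and define $H_j$ symmetrically. Since $\mathcal D(X)$ is finite, $H_v$ is finite somewhere. Lemma~\ref{l:U}(b) says that $U^*\Lambda'\le\Lambda^2$, so $U^*$ is log-concave. Hence $U^*(t+x)/(1+U^*(t))$ is bounded in $t$ for each $x$, and $H_v$ is finite everywhere. Its derivative is obtained by replacing $U^*$ with $\Lambda$. Thus $H_v'$ is convex, tends to $0$ at $-\infty$ and tends to $\infty$ at $\infty$. Its inverse on $(0,\infty)$ is concave and increases to infinity. By maximality, $X_v(z)$ maximizes $zx-H_v(x)$ for almost every $z$. After a change on a null set, $X_v$ is this inverse function, which is \eqref{EL}.

Now let $X$ be any solution of \eqref{EL} with $\mathcal D(X)$ finite. The same description of $X_v$ holds, and $\pi_e=\Lambda_e(X_e)$ is a lifted plan. For every lifted plan $\pi'$,
\[
\sum_e\E\,U_e(\pi'_e)\ge\sum_e\E[\pi_e'X_e-U_e^*(X_e)]=\mathcal D(X),
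\]
with equality for $\pi'=\pi$. Uniqueness follows from strict convexity. \qed

\section{Proof of Lemma~\ref{l:tail}}
By \eqref{basic}, $\pi_e>\ee^{2z_0}P_e$ requires $Z>z_0$ or $Z'>z_0$. So the first sum is at most $2n\E[Z;Z>z_0]=2n(z_0+1)\ee^{-z_0}$.

For the second sum, let $d_e(r):=U_e(r)-U_e(P_e)-(r-P_e)U_e'(P_e)$. Lemma~\ref{l:U}(a) gives $d_e(sP_e)\le\theta P_e(s-1)^2$. Comparing $\pi$ with the lifted plan $P_ezz'$, which has the same mean, we get
\[
\sum_e\E\,d_e(\pi_e)\le n\theta\,\E(ZZ'-1)^2=3n\theta .
\]
If $r\ge2P_e$, then $d_e(r)\ge r^2U_e''(r)/8$. If $0<r\le2P_e$, then $r^2U_e''(r)\le4\theta P_e$. By Lemma~\ref{l:U}(b), $U_e^*(X_e)\le\pi_e^2U_e''(\pi_e)$ when $\pi_e>0$, while $U_e^*(X_e)=0$ when $\pi_e=0$. Therefore $\sum_e\E\,U_e^*(X_e)\le28n\theta$.

With $H_v$ as in the previous proof, this means $\sum_v\E H_v(X_v(Z))\le56n\theta$. Since $H_v'\ge1$ to the right of $X_v(1)$, we have
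\[
\E H_v(X_v(Z))\ge\ee^{-2}H_v(X_v(2))\ge\ee^{-2}(X_v(2)-X_v(1)).
\]
By concavity, $X_v(z)-X_v(z_0)\le(z-z_0)(X_v(2)-X_v(1))$ for $z\ge z_0$. The claim follows from $\E[Z(Z-z_0)_+]=(z_0+2)\ee^{-z_0}$. \qed

\section{Proof of Lemma~\ref{l:stop}}
For $D\subset G$, let $u^D$ be the maximizer of least norm when only the constraints in $D$ are imposed, if it exists. It depends only on $(\xi_e)_{e\in D}$. Let $\Omega_D$ be the event that $u$ exists and its set of tight constraints is $D$. By convexity, deleting constraints that are not tight does not change $u$. So $\Omega_D$ is the event that $u^D$ exists, $u_e^D=\xi_e$ for $e\in D$, and $u_e^D<\xi_e$ for $e\notin D$.

Almost surely, at most $d$ constraints are tight. Indeed, any $d+1$ costs have a joint density, and they would have to lie in a fixed affine space of dimension at most $d$.

Let $\PP'$ be the law under which the $E_e$ have rate $1-s$. For $e\in D$, this multiplies the density by $(1-s)\exp(s\Lambda_e(\xi_e))$. For $e\notin D$, it multiplies the conditional probability of $\xi_e>u_e^D$ by $\exp(s\Lambda_e(u_e^D))$. Hence
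\[
\PP'(\Omega_D)=(1-s)^{|D|}\,\E[\ee^{sh};\Omega_D].
\]
The events $\Omega_D$ are disjoint, and summing over $|D|\le d$ proves the lemma. \qed

\section{Proof of Lemma~\ref{l:core}}
By scaling, assume that $T=1$. Write $B$ for $B'$, and put $\eta:=B\rho^{1/8}$. Both quantities to be compared lie in $[0,n]$, so we may assume that $\eta\le1$.

Replace $N_e(t)$ by its average over $[t,t+\eta]$, which lies between $N_e(t+\eta)$ and $N_e(t)$. Under the monotone coupling, each weight changes by at most $\eta$, so $\E\,\MW$ changes by at most $\eta n$. The same holds for $\inf\Psi$, as one sees by replacing $f_i$ with $\min\{f_i+\eta,1\}$. We may therefore assume that $N_e$ is $(BP_e/\eta)$-Lipschitz and vanishes on $[1,\infty)$.

\smallskip\noindent\emph{Step 1: random rewards.}
Let $\omega$ be an independent Poisson process of intensity $\eta$ on $\V\times[0,1]$. We call a point $(v,t)$ a reward of value $t$ at $v$. A \emph{configuration} consists of a matching and at most one reward at each unmatched vertex. For $\V'\subset\V$, let $H(\V')$ be the largest total value of a configuration on $\V'$.

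Almost surely, for every $\V'$ and every subcollection of $\omega$, all optimal configurations use the same rewards. Let $W$ be the total edge weight of an optimal configuration on $\V$. Then $W\le\MW(w)\le H(\V)$ and $\E[H(\V)-W]\le\eta n$, so it suffices to estimate $\E W$. Define
\[
R_v:=H(\V)-H(\V-v),\qquad R_v^a:=H(\V-a)-H(\V-a-v)\quad(a\ne v),\qquad R_a^a:=0 .
\]
These numbers lie in $[0,1]$. Adding a reward $(v,t)$ increases $H(\V)$ exactly when $t>R_v$.

\smallskip\noindent\emph{Step 2: stability.}
We claim that, for every vertex $a$,
\begin{equation}\label{stab}
\E\Bigl(\sum_j|R_j-R_j^a|\Bigr)^2\le16/\eta^2 .
\end{equation}
Let $(\V_1,\V_2)$ be $(\V,\V-a)$ or $(\V-a,\V)$, and put $R^{(k)}_j:=H(\V_k)-H(\V_k-j)$. We use two exchange facts. The first is standard, and is also combined with random vertex weights in \cite{Beh}.
\begin{enumerate}
\item[(i)] Away from $a$, at most one reward is used on $\V_2$ but not on $\V_1$. To see this, split the union of the two optimal matchings into paths, cycles and isolated vertices. On a component avoiding $a$, the two configurations can be exchanged, so they use the same rewards there. The component of $a$ is a path ending at $a$, and its inner vertices are matched in both configurations.
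\item[(ii)] If neither of two rewards at columns increases $H(\V_1)$ when added alone, then they do not increase it together. Otherwise the new optimum beats the old one on some component, which must use both rewards. That component is a path between two columns whose first and last edges belong to the old matching. Its length is odd, which is impossible in a bipartite graph.
\end{enumerate}
Let $\mathcal I(\omega):=\{(j,t)\mid j\ne a,\ R_j^{(2)}<t<R_j^{(1)}\}$. By the Mecke equation~\cite{LP},
\[
\eta^2\,\E\Bigl(\sum_{j\ne a}(R_j^{(1)}-R_j^{(2)})_+\Bigr)^2
\]
is the expected number of ordered pairs of distinct points $p,p'\in\omega$ with $p,p'\in\mathcal I(\omega-p-p')$.

For such a pair, neither point is used on $\V_1$, by (ii). At least one of them, say $p$, is used on $\V_2$. By (i), $p$ is determined by $\omega$. After $p$ is deleted, $p'$ is used on $\V_2$ but not on $\V_1$, so $p'$ is determined too. Hence there are at most two ordered pairs. Adding the two choices of $(\V_1,\V_2)$ and the term $j=a$, we find that the sum in \eqref{stab} has $L^2$ norm at most $2\sqrt2/\eta+1\le4/\eta$.

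\smallskip\noindent\emph{Step 3: concentration.}
Let $\psi_e$ be $(BP_e/\eta)$-Lipschitz functions on $[0,\infty)$. For $x\in[0,1]$, put
\[
F_i(x):=\sum_j\psi_{ij}(x+R_j),\qquad F_i^a(x):=\sum_j\psi_{ij}(x+R_j^a).
\]
Group the randomness into $2n$ independent blocks: the edges and rewards at each row, and the rewards at each column. Then $F_i^a$ does not depend on the block of $a$. Since the entries of $P$ are at most $\rho$ and its columns sum to one,
\[
\sum_i(F_i(x)-F_i^a(x))^2\le\frac{B^2\rho}{\eta^2}\Bigl(\sum_j|R_j-R_j^a|\Bigr)^2 .
\]
The Efron--Stein inequality~\cite{BLM} and \eqref{stab} give $\sum_i\operatorname{Var}F_i(x)\le32nB^2\rho/\eta^4$. By \eqref{stab} again, $\E|F_i(x)-F_i^i(x)|\le4B\rho/\eta^2$. Therefore
\begin{equation}\label{conc}
\sum_i\E\,|F_i^i(x)-\E F_i(x)|\le n\delta,\qquad\delta:=10B\sqrt\rho/\eta^2 .
\end{equation}
Note that $B^2\delta/\eta\le10\eta$. The same statements hold with rows and columns exchanged.

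\smallskip\noindent\emph{Step 4: an almost minimizer of $\Psi$.}
The number $R_i$ is the largest of $0$, the rewards at $i$, and the numbers $w_{ij}-R_j^i$. Take $\psi_e=N_e$. Conditionally on the blocks other than that of $i$, the distribution function of $R_i$ on $[0,1]$ is
\begin{equation}\label{law}
\exp\bigl(-\eta(1-x)-F_i^i(x)\bigr).
\end{equation}
So $\chi_i(x):=-\log\PP(R_i\le x)$ is strictly decreasing, $(2B/\eta)$-Lipschitz, and takes values in $[0,2B]$. Put
\[
f_i(z):=\chi_i^{-1}(\min\{z,\chi_i(0)\}),
\]
and define $f_j$ in the same way. Then $f_v(Z)$ has the law of $R_v$.

Let $\widetilde\chi_i(x):=\eta(1-x)+\E F_i(x)$, which also lies in $[0,2B]$. We have $|s|\le4B|1-\ee^{-s}|$ for $|s|\le2B$. Hence \eqref{conc} and \eqref{law} give
\[
\sum_i\ee^{-\chi_i(x)}|\widetilde\chi_i(x)-\chi_i(x)|\le4Bn\delta .
\]
The law of $R_i$ consists of an atom of mass $\ee^{-\chi_i(0)}$ at zero and a density bounded by $(2B/\eta)\ee^{-\chi_i}$. Thus
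\[
\sum_i\E|\widetilde\chi_i(R_i)-\chi_i(R_i)|\le12nB^2\delta/\eta .
\]
Put $m_i(z):=\sum_j\E N_{ij}(f_i(z)+f_j(Z'))$, and define $m_j$ symmetrically. Since $m_i(z)$ is within $\eta$ of $\widetilde\chi_i(f_i(z))$, we have shown that
\begin{equation}\label{marg}
\sum_v\E\bigl|m_v(Z)-\min\{Z,\chi_v(0)\}\bigr|\le An\eta .
\end{equation}
The functional $\Psi$ is convex, and $f_v(z)=0$ for $z\ge\chi_v(0)$. So every competitor $f'$ satisfies
\[
\Psi(f')-\Psi(f)\ge\sum_v\E\bigl[(Z-m_v(Z))(f'_v(Z)-f_v(Z))\bigr]\ge-An\eta .
\]
Put $k_e(t):=tN_e(t)+\overline N_e(t)$. By \eqref{marg}, we may replace $\E[Zf_v(Z)]$ by $\E[m_v(Z)f_v(Z)]$ in $\Psi(f)$. This yields
\begin{equation}\label{psi}
\Bigl|\inf\Psi-\sum_e\E\,k_e(f_e)\Bigr|\le An\eta .
\end{equation}

\smallskip\noindent\emph{Step 5: the weight of the matching.}
Fix $e=ij$. Let $\tau\ge0$ be the best value of a configuration on $\V$ that avoids $e$, minus $H(\V-i-j)$. Then $\tau$ is independent of $w_e$, and $R_i+R_j^i=\max\{w_e,\tau\}$. Almost surely, the edge $e$ contributes $w_e\mathbf 1\{w_e>\tau\}$ to $W$. Since $k_e'(t)=tN_e'(t)$ and $k_e(1)=0$, integration by parts gives
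\[
\E[w_e;\,w_e>\tau]=\E\,k_e(\max\{w_e,\tau\}).
\]

Now take $\psi_e=k_e$ in Step~3, so that $\E W=\sum_i\E F_i^i(R_i)$. By \eqref{law}, the conditional law of $R_i$ is dominated by a unit mass at zero plus $2B/\eta$ times Lebesgue measure on $[0,1]$. By \eqref{conc}, replacing the function $F_i^i$ by $x\mapsto\E F_i(x)$ therefore changes the sum by at most $3Bn\delta/\eta$. The resulting sum is $\sum_e\E\,k_e(f_e)$. Together with \eqref{psi}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{l:unif}}
(a) The set $\{b-\beta\mid b\in\mathcal A,\ \|b-\beta\|\le R\}$ has diameter at most $2R$ and dimension at most $d$. So it has a $t$-net with at most $(5R/t)^d$ points. For a point $\hat g$ of the net, put
\[
\ell(b):=\sum_{\hat g_e>0}P_e(b_e-\beta_e).
\]
If $\|b-\beta-\hat g\|\le t$, then $\ell(b)\ge\|(b-\beta)_+\|-t$. On the other hand, $\ell(b)\le\sum_e\Lambda_e(b_e)$ for every $b$, by Lemma~\ref{l:U}(a).

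The function $\ell$ is bounded above on the feasible points of $\mathcal A$, so it attains its maximum whenever there are any. By Lemma~\ref{l:stop}, this maximum exceeds $t$ with probability at most $2^d\ee^{-t/2}$. A union bound over the net proves (a).

(b) By continuity, we may restrict $b$ to a countable dense set. Round the weights down to multiples of $\rho$, at a total cost of at most $2\rho n$. We use symmetrization. By Jensen's inequality, it suffices to bound $\E\sup_b|\MW-\MW'|$, where $\MW'$ is computed from an independent copy of $(E_e)$. Exchanging each row between the two copies, independently with probability $1/2$, does not change their joint law.

Condition on the two copies. Let $m$ be the total number of their entries with $E_e\le BP_e$, so that $\E m\le2Bn$. All rounded weights are determined by the signs of at most $mT/\rho$ affine functions of $b$. They therefore form at most
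\[
\mathcal N:=\Bigl(\ee+\frac{\ee\,mT}{\rho d}\Bigr)^d
\]
patterns. For each pattern, $\MW-\MW'$ has mean zero over the exchanges, and each exchange alters it by at most $2T$. By the bounded differences inequality and the maximal inequality for sub-Gaussian variables~\cite{BLM}, the expected maximum of $|\MW-\MW'|$ is at most $T\sqrt{2n\log(2\mathcal N)}$. Jensen's inequality in $m$ completes the proof. \qed

\end{document}
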